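# Stable recovery of the canonical form of a symmetric matrix pair: NP-hard in general, tractable at a semidefinite shift

Claude

*Autonomous unpublished manuscript*

**Abstract** The canonical form of a symmetric pair $(A,B)$ under congruence underlies the classification of quadratic programs with one quadratic constraint, but no stable algorithm for it is known. We consider the usual numerical task: given data with errors of size $\delta$, find a nearby pair that is at least as degenerate as every pair consistent with the data. We prove that this is NP-hard for $n\times n$ pairs, even if a backward error $n^{O(1)}\delta^\alpha$ is allowed, for any fixed $\alpha>2/3$. It remains so when $B$ is a permutation matrix and the structure sought has one eigenvalue and Jordan blocks of bounded size. The same conclusion follows for the Jordan and Kronecker forms. By contrast, at a given shift where the pencil is semidefinite up to $\delta$, we recover the zero blocks, Jordan blocks and signs belonging to that shift in polynomial time, with backward error $7\delta$.

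**Keywords** Canonical form under congruence · Numerical Jordan form · Staircase algorithm · NP-hardness · QCQP

**Mathematics Subject Classification** 15A21 · 65F15 · 68Q17 · 90C20

## 1 Introduction

A quadratically constrained quadratic program (QCQP) with one constraint has the form

$$\text{minimize } x^\top Ax+2a^\top x\quad\text{subject to } x^\top Bx+2b^\top x+\beta\le0,$$

with $A,B$ real symmetric of order $n$. Adachi and Nakatsukasa [1] solve the generic instances by one eigenvalue problem. For the others they determine boundedness and attainability, in exact arithmetic, from the canonical form of $(A,B)$ under congruence. They remark [1, Sect. 5.2.1] that a numerically stable algorithm for this form is lacking for general pairs. We ask whether one can exist.

The question needs a precise meaning. Pairs with simple eigenvalues are dense, so an algorithm can have a small backward error and never report a Jordan block. The diagonalization algorithm of [2] for a single matrix works in this way. When the structure itself matters, the established goal is to find the *most degenerate* structure within the accuracy $\delta$ of the data [13,22]. The singular value decomposition achieves this for the rank of a matrix. We ask for the same for the canonical form, allowing a backward error larger than $\delta$ (Definition 1).

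The standard tools are the staircase algorithms [5,12,20]. They can miss a structure that is very close to the input, a failure analyzed by Edelman and Ma [7]. To our knowledge it was not known whether a better algorithm could avoid it.

Two hardness results are close to this question. Gu [11] proved that finding well-conditioned block diagonalizations is NP-hard. Edelman, Elmroth and Kågström [6] proved that the closure relation between Jordan structures with unspecified eigenvalues is NP-complete. The latter is a problem of grouping distinct eigenvalues; with one eigenvalue the relation is a rank test.

Our main result is that, unless P = NP, no polynomial-time algorithm finds a most degenerate structure with backward error $n^{O(1)}\delta^\alpha$ for a fixed $\alpha>2/3$. Thus essentially a third of the correct digits must be lost in the worst case. This is not caused by a poorly chosen tolerance. In the affirmative instances of our reduction, the most degenerate Jordan structure is unique and stays the same for all tolerances from $\delta$ to $\delta^\alpha$. Giving that structure to the algorithm does not help. For $\alpha>5/6$, blocks of order at most 20 suffice.

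We also show that the structures arising in bounded QCQP escape this obstruction. For a strictly feasible bounded QCQP some $A+\lambda B$ is positive semidefinite. All nontrivial Jordan blocks then have order two and belong to this shift [1, Thm. 10]. We recover the structure at a given such shift with backward error $7\delta$, with no gap or conditioning assumption. The closest earlier methods are the Fix–Heiberger reduction [8] and the procedure of [1, Sect. 5.3.2], which make successive rank decisions. Ours makes the decisions together, through an auxiliary eigenvalue problem of order at most $3n$.

Section 2 fixes the definitions. Section 3 develops the algorithm for semidefinite pairs, and Sect. 4 proves the hardness theorem.

*Notation.* Norms are Euclidean or spectral. The distance between two pairs is the larger of the distances between their components. We write $\mathcal N(X)$ for the null space, $\sigma_j(X)$ for the $j$th largest singular value, and $n_+(X)$ for the number of positive eigenvalues. The orthogonal projector onto $V$ is $\Pi_V$, and $X[v]=v^\top Xv$. Running times refer to the Turing model with rational input.

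## 2 Preliminaries: canonical forms and degeneracy

### 2.1 General pairs

We use the following part of the classification in [15, Thm. 9.2]. A real symmetric pair with $B$ nonsingular is congruent to a direct sum of blocks, one for each block in the real Jordan form of $B^{-1}A$. Each block with a real eigenvalue carries a sign. The eigenvalues, block sizes and signs are complete invariants, and replacing $(A,B)$ by $(-A,-B)$ reverses the signs.

The *codimension* $\operatorname{cod}(A,B)$ of a pair is that of the set of complex pairs with the same Kronecker structure, the eigenvalues being free to move. A larger codimension means a more degenerate pair.

Suppose $B$ is nonsingular. Let $f_1,f_2,\dots$ be the invariant polynomials of $B^{-1}A$, ordered so that $f_{i+1}\mid f_i$, and let $\mu_i=\deg f_i$. Then [4]

$$\operatorname{cod}(A,B)=\sum_i(2i-1)\mu_i-\#\{\text{distinct eigenvalues}\}.\tag{1}$$

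**Definition 1** An algorithm *reveals structure with exponent $\alpha$* if the following holds for some constant $c$. Given symmetric $A,B$ of norm at most one and $0<\delta<1$, it returns the Kronecker structure of a pair that

1. lies within $n^c\delta^\alpha$ of $(A,B)$, and
2. has codimension at least that of every real symmetric pair within $\delta$ of $(A,B)$.

Stability corresponds to $\alpha=1$. The definition is deliberately undemanding. The pair in the output may be complex and nonsymmetric, and no eigenvalues, signs or transformations are requested. For general pencils and for single matrices we use the same definition without the symmetry.

### 2.2 Semidefinite pairs

After replacing $A$ by $A+\lambda B$, we call a real symmetric pair *semidefinite* if $A\succeq0$. Its *type* is $(u,m,p,q)$, where

$$u=\dim(\mathcal N(A)\cap\mathcal N(B)),\qquad m=\dim\mathcal N(A),$$

and the form $B$ has $p$ positive and $q$ negative eigenvalues on $\mathcal N(A)$.

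By [1, Thm. 10 and Sect. 5.3.2], the canonical form then has $u$ zero blocks. At the eigenvalue zero it has $p$ positive and $q$ negative blocks of order one, and $m-u-p-q$ blocks of order two. All other blocks have order one.

**Lemma 1** *Let $\tau=(u,m,p,q)$ be the type of a semidefinite pair of order $n$. A semidefinite pair $(\hat A,\hat B)$ of order $n$ and type $(\hat u,\hat m,\hat p,\hat q)$ is a limit of semidefinite pairs of type $\tau$ if and only if*

$$u\le\hat u,\qquad m\le\hat m,\qquad m-p\le\hat m-\hat p,\qquad m-q\le\hat m-\hat q.\tag{2}$$

*Proof* The numbers $u,m,m-p,m-q$ are the largest dimensions of subspaces of $\mathcal N(A)$ subject, respectively, to $Bx=0$, no condition, $B[x]\le0$, and $B[x]\ge0$. Compactness of the Grassmannian gives necessity.

Conversely, diagonalize $\hat B$ on $\mathcal N(\hat A)$. Keep all zero directions, $\min(p,\hat p)$ positive directions and $\min(q,\hat q)$ negative directions. Add as many null vectors as can be formed from disjoint pairs of remaining directions with opposite signs. The span has dimension $\hat m-\max(0,\hat p-p,\hat q-q)\ge m$. Within it choose an $m$-dimensional subspace $V$ containing a $u$-dimensional space $U$ of common null vectors.

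The matrix $\hat A+\epsilon(I-\Pi_V)$ is semidefinite with null space $V$. Keeping $\hat BU=0$, perturb $\hat B$ arbitrarily little so that it has exactly $p$ positive and $q$ negative eigenvalues on $V$. Then perturb its off-diagonal block so that the remaining $m-u-p-q$ zero directions are mapped injectively into $V^\perp$. This is possible because $m-u-p-q\le n-m$ for every type that occurs. The resulting pair has type $\tau$. □

When (2) holds, we say that $(\hat A,\hat B)$ is *at least as degenerate as* $\tau$.

Successive rank decisions can fail even here. Let

$$A=\begin{bmatrix}0&\delta\\ \delta&\sqrt\delta\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Deleting the two entries $\delta$ gives a semidefinite pair with a Jordan block. But $A$ has one eigenvalue near $\sqrt\delta$, and its other unit eigenvector $v$ has $B[v]\approx-2\sqrt\delta$. A method that truncates the spectrum of $A$ and then examines $B$ on the null space therefore needs a threshold of order $\sqrt\delta$.

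## 3 Eigenvalue-based algorithm for semidefinite pairs

**Theorem 1** *Given rational symmetric $A,B$ and rational $\delta>0$ with $A\succeq-\delta I$, one can compute in polynomial time a rational semidefinite pair $(\hat A,\hat B)$ within $7\delta$ of $(A,B)$ with the following property. It is at least as degenerate as the type of every semidefinite pair within $\delta$ of $(A,B)$.*

In particular, one nearby pair is a common degeneration of all the nearby types.

### 3.1 Preparations

We first prove a subspace version of Yuan's lemma [21]. It is related to the Li–Sze theorem on higher rank numerical ranges [16].

**Lemma 2** *Let $J,H$ be nonsingular real symmetric forms such that $H^{-1}J$ has simple eigenvalues. There is a subspace $V$ of dimension $n_+(J)$ on which $J\succ0$, and on which the numbers $p,q$ of positive and negative eigenvalues of $H$ satisfy*

$$\dim V-p\ge\min_{s\ge0}n_+(J-sH),\qquad \dim V-q\ge\min_{s\ge0}n_+(J+sH).$$

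*Proof* The space is a direct sum, orthogonal for both forms, of lines belonging to real eigenvalues and planes belonging to conjugate pairs. Let $c$ be the number of planes.

On each plane $H$ is indefinite. In a suitable basis,

$$H=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad J=\begin{bmatrix}j_1&j_2\\j_2&j_3\end{bmatrix}.$$

The determinant $j_1j_3-(j_2-s)^2$ has no real root, so $j_1j_3<0$. Hence the plane contributes one to every $n_+(J\pm sH)$. It also contains a vector with $H[v]=0$ and $J[v]>0$, and we select one.

On each line choose $v$ with $J[v]=\pm1$, and put $h_v=|H[v]|$. Divide these vectors into four classes:

| | $H[v]>0$ | $H[v]<0$ |
|---|---|---|
| $J[v]=1$ | $P$ | $Q$ |
| $J[v]=-1$ | $P'$ | $Q'$ |

Join $v\in P$ to $w\in Q'$ when $h_v<h_w$, and join $Q$ to $P'$ by the same rule. Take maximum matchings in these two graphs, of sizes $a$ and $b$. For each matched pair select $v+\sqrt{h_v/h_w}\,w$, on which $H$ vanishes and $J$ is positive. Finally, select the unmatched vectors of $P\cup Q$.

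The selected vectors are orthogonal for both forms. On their span $V$ we have $J\succ0$ and

$$\dim V=c+|P|+|Q|=n_+(J),\qquad p=|P|-a,\qquad q=|Q|-b.$$

By König's theorem the first graph has a vertex cover of size $a$. Let $\theta$ be the least $h_v$ among vertices $v\in P$ outside the cover, with $\theta=\infty$ if there is none. The cover contains every $v\in P$ with $h_v<\theta$ and every $w\in Q'$ with $h_w>\theta$. Thus, for $s=1/\theta$,

$$n_+(J-sH)=c+|Q|+\#\{v\in P:h_v<\theta\}+\#\{w\in Q':h_w>\theta\}\le c+|Q|+a.$$

The right-hand side equals $\dim V-p$. The other inequality follows by replacing $H$ with $-H$. □

### 3.2 The algorithm

We represent the unknown perturbation of $B$ by two auxiliary vectors $y,z$. A single form $J$ then bounds both $Ax$ and this perturbation.

**Algorithm 3.1** Computes a nearby semidefinite pair as in Theorem 1

1. Diagonalize the form $2\delta^2I-A^2-B^2$ by a rational congruence. Let $U$ be spanned by the basis vectors with nonnegative values.
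2. Choose $B'=B+\epsilon I$, with $0\le\epsilon\le\delta/10$, that is nonsingular as a form on $U^\perp$. On $U^\perp\times\mathbb R^n\times\mathbb R^n$ define
$$\begin{aligned}J[(x,y,z)]&=3\|x\|^2-\delta^{-2}\|Ax\|^2-\|y\|^2-\|z\|^2,\\ H[(x,y,z)]&=B'[x]+\delta\|y\|^2-\delta\|z\|^2.\end{aligned}$$
3. Choose a nonsingular $J'$ with $J\preceq J'\preceq J+I/10$ such that $H^{-1}J'$ has simple eigenvalues. Obtain $V$ from Lemma 2 for $J',H$.
4. Let $X$ be the projection of $V$ onto the first factor. Define the symmetric matrix $E=\Pi_XE\Pi_X$ by $(B+E)[x]=H[(x,y,z)]$ for $(x,y,z)\in V$.
5. With $\Pi=\Pi_X+\Pi_U$, return
$$\hat A=(I-\Pi)(A+2\delta I)(I-\Pi),\qquad \hat B=(I-\Pi_U)B(I-\Pi_U)+E.$$

*Proof (of Theorem 1)* We first bound the error. A nonzero $(x,y,z)\in V$ satisfies

$$\delta^{-2}\|Ax\|^2+0.9(\|y\|^2+\|z\|^2)<3.1\|x\|^2.\tag{3}$$

So the projection onto $x$ is injective and $E$ is well defined. Also $\|E\|\le(3.1/0.9+0.1)\delta<3.6\delta$.

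Step 1 gives $\|A\Pi_U\|,\|B\Pi_U\|\le\sqrt2\,\delta$. Together with (3) this yields $\|A\Pi\|\le\sqrt{5.1}\,\delta$. Therefore

$$\|\hat A-A\|\le(2\sqrt{5.1}+2)\delta<6.6\delta,\qquad \|\hat B-B\|\le(2\sqrt2+3.6)\delta<6.5\delta.$$

Next let $(A_0,B_0)$ be a semidefinite pair of type $(u,m,p,q)$ within $\delta$ of $(A,B)$. The form in Step 1 is nonnegative on its common null space, so $u\le\dim U$.

Splitting into positive and negative parts, write $B_0-B'=\delta(Y^2-Z^2)$ with $Y,Z$ symmetric and $Y^2+Z^2\preceq1.1I$. For $x\in\mathcal N(A_0)\cap U^\perp$ we have $\|Ax\|\le\delta\|x\|$, and hence

$$J[(x,Yx,Zx)]\ge0.9\|x\|^2,\qquad H[(x,Yx,Zx)]=B_0[x].$$

The space $\mathcal N(A_0)$ has a subspace of dimension $m-p$ on which $B_0\preceq0$, and one of dimension $m-q$ on which $B_0\succeq0$. Intersecting with $U^\perp$ gives, for all $s\ge0$,

$$\begin{aligned}m&\le\dim U+n_+(J),\\ m-p&\le\dim U+n_+(J-sH),\\ m-q&\le\dim U+n_+(J+sH).\end{aligned}\tag{4}$$

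These inequalities persist when $J$ is increased to $J'$.

Since $A+2\delta I\succ0$, the matrix $\hat A$ is semidefinite with null space $X\oplus U$. Moreover $\hat BU=0$, and $\hat B$ on $X$ is congruent to $H$ on $V$. Lemma 2 and (4) now give (2). Running time and rationality are established in Sect. 3.3. □

### 3.3 Complexity

Steps 1 and 2 use rational linear algebra, and at most $n$ values of $\epsilon$ are excluded.

For Step 3, take a rational basis that diagonalizes $H$. In this basis choose a positive diagonal $J_1$ such that $H^{-1}J_1$ has distinct entries. The determinant of $H^{-1}(J+sJ_1)$ and the discriminant of its characteristic polynomial are polynomials in $s$ of degree $O(n^2)$. Both are nonzero for large $s$. So one of $O(n^2)$ small positive rational values gives a suitable $J'=J+sJ_1$.

Each vector selected in Lemma 2 involves at most two eigenvalues and a bounded number of square roots. Its coordinates are therefore algebraic numbers of polynomial degree and bit size. The required signs, comparisons and approximations take polynomial time [3].

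For each selected vector, scaled to unit length, the value of $J'$ is at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input length. Since the vectors are $J'$-orthogonal, their basis has condition number at most $2^{\mathrm{poly}}$. By (3), so does its projection onto the first factor.

Round the basis within $U^\perp\times\mathbb R^{2n}$ to rational vectors, keeping $J'$ positive definite on their span. Round the diagonal Gram matrix of $H$ separately, preserving its zeros and signs. Define $E$ so that $B+E$ has this Gram matrix on the projected rational basis. With polynomially many bits, the bound on $\|E\|$ increases by less than $\delta/2$. The rest of the proof is unchanged.

### 3.4 When the shift is unknown

For a prescribed type, the shift can also be found.

**Corollary 1** *Let $\|B\|\le1$ and $0<\delta\le1$, and let a type $\tau$ be given. Suppose that, for some symmetric pair $(A_0,B_0)$ within $\delta$ of $(A,B)$ and some $\lambda_0\in[0,1]$, the pair $(A_0+\lambda_0B_0,B_0)$ is semidefinite of type $\tau$. Then one can find in polynomial time $\lambda\in[0,1]$ and $(\hat A,\hat B)$ within $42\delta$ of $(A,B)$ such that $(\hat A+\lambda\hat B,\hat B)$ is semidefinite and at least as degenerate as $\tau$.*

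*Proof* Compute $U$ once from $(A,B,\delta)$, so that $u\le\dim U$. For every $\lambda\in[0,1]$ this space satisfies the norm bounds of Step 1 for the input $(A+\lambda B,B,3\delta)$. Form $J$ and $H$ for that input with $\lambda$ as an indeterminate.

Consider the set of $\lambda\in[0,1]$ for which $A+\lambda B\succeq-3\delta I$ and (4) holds for all $s\ge0$. By the proof of Theorem 1, it contains every $\lambda\in[0,1]$ with $|\lambda-\lambda_0|\le\delta$.

Inertia is determined by the signs of the coefficients of the characteristic polynomial. Quantifier elimination in the two variables $\lambda,s$ therefore computes this set in polynomial time [3]. Choose a rational point in it with denominator $O(1/\delta)$, run the remaining steps, and undo the shift. The error is at most $2\cdot7\cdot3\delta$. □

## 4 Pairs that are not semidefinite

We reduce from the following problem. The vertices of a graph are divided into $h\ge2$ independent classes, and we ask whether there is a clique of size $h$. Karp's reduction from satisfiability [14] produces such graphs, so the problem is NP-complete. We may assume that every two classes are joined by an edge.

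For a graph with $v$ vertices and $e$ edges, put

$$\ell=e+1,\qquad N=v\ell+e,\qquad d=h\ell+\binom h2.$$

**Theorem 2** *Fix an integer $L\ge1$ and let $k=18L+1$. There is a constant $c_0$ with the following property. Given a graph as above and an integer $t\ge N^{c_0}$, one can compute, in time polynomial in $N$ and $\log t$:*

- *a rational symmetric pair $(A,B)$ of order $n=2k(7N+5d)$, where $\|A\|\le1$ and $B$ is a permutation matrix;*
- *a canonical form $\mathcal C$ with the single eigenvalue zero and blocks of orders $k-1,k,k+1$.*

*With $\delta=t^{-6L}$ and $\eta=t^{-4L-1}=\delta^{2/3+1/(6L)}$, the following hold.*

1. *Every complex pair within $\eta$ of $(A,B)$ has codimension at most $\operatorname{cod}\mathcal C$. Equality requires a single eigenvalue and the block sizes of $\mathcal C$.*
2. *If there is an $h$-clique, then some real symmetric pair $(A_0,B)$ within $\delta$ of $(A,B)$ has canonical form $\mathcal C$.*
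3. *If there is no $h$-clique, the inequality in 1 is always strict.*

The proof has two parts. We first construct a hard rank minimization problem for a partially specified matrix. We then use this matrix to couple two families of Jordan chains. The chains are weighted so that perturbations are amplified at the unspecified entries, but not at the specified ones.

### 4.1 A completion problem with a uniform gap

Low-rank completion and its weighted approximate version are known to be NP-hard [10,18]. We need a lower bound on a singular value that holds however large the unspecified entries are, so we give a direct construction.

Let $\Omega$ consist of the edges of the graph and the pairs $(x,i)$, where $x$ is a vertex and $i\in\mathbb Z/\ell\mathbb Z$. Then $|\Omega|=N$. Draw arcs $(x,i)\to(x,i+1)$, and arcs from each edge $xy$ to $(x,0)$ and $(y,0)$. Call a subset of $\Omega$ *closed* if no arc leaves it.

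A closed set consists of whole cycles and fewer than $\ell$ edges. If its size is $d$, it has $h$ cycles and $\binom h2$ edges between the corresponding vertices. Thus closed sets of size $d$ correspond to $h$-cliques. This is a variant of the standard reduction for precedence-constrained selection; see [9].

Number $\Omega$ from $1$ to $N$. Let $D=\operatorname{diag}(1,\dots,N)$, and define $G$ by $Ge_a=\sum_{a\to b}e_b$.

**Lemma 3** *Let $\Pi$ be an orthogonal projector of rank $d$ on $\mathbb C^N$. If*

$$\|(I-\Pi)D\Pi\|,\ \|(I-\Pi)G\Pi\|\le\epsilon<\frac1{5N^2},$$

*then there is an $h$-clique.*

*Proof* As $D$ is Hermitian, $\|D\Pi-\Pi D\|\le\epsilon$. The off-diagonal entries of $\Pi$ therefore have modulus at most $\epsilon$. By Weyl's inequality, rounding its diagonal gives a coordinate projector $\Pi_0$ of rank $d$ with $\|\Pi-\Pi_0\|\le2N\epsilon$. Since $\|G\|\le N$,

$$\|(I-\Pi_0)G\Pi_0\|\le\epsilon+4N^2\epsilon<1.$$

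This integer matrix vanishes, so $\Pi_0$ selects a closed set of size $d$. □

Put $\nu=7N+5d$ and $r=2(2N+3d)$. Note that $r\le\nu$.

**Lemma 4** *One can compute in polynomial time a symmetric integer matrix $\Phi$ of order $\nu$ and norm $N^{O(1)}$, and disjoint index sets $I_1,\dots,I_{10}$, as follows. Call a complex matrix $K$ free if it is supported on $\bigcup_g I_{11-g}\times I_g$. For $\gamma=N^{-c_1}$, with $c_1$ an absolute constant:*

1. *$\sigma_r(\Phi+K)\ge\gamma$ for every free $K$.*
2. *If there is an $h$-clique, some real symmetric free $K$ with $\|K\|\le1$ gives $\Phi+K$ exactly $r/2$ positive and $r/2$ negative eigenvalues.*
3. *Otherwise, $\sigma_{r+1}(\Phi+K)\ge\gamma$ for every free $K$.*

*Proof* Partition $\Omega$ into $d$ groups. The pairs $(x,i)$ are grouped by $i$ and the class of $x$. The edges are grouped by the two classes they join. The closed set of a clique has one element in each group.

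Choose a leader in each group. Let $R:\mathbb C^N\to\mathbb C^d\times\mathbb C^{N-d}$ send a vector to its group sums followed by its non-leader coordinates. Both $R$ and $R^{-1}$ have entries in $\{0,\pm1\}$.

For $x_1,x_2\in\mathbb C^N$ set

$$v_1=x_1,\quad v_2=x_2,\quad v_3=x_1+x_2,\quad v_4=x_1+Dx_2,\quad v_5=x_1+Gx_2.$$

Given $K_1,\dots,K_5\in\mathbb C^{(N-d)\times d}$, define the $5N\times(2N+5d)$ matrix $F$ by

$$F\xi=\left(Rv_i-\begin{bmatrix}w_i\\K_iw_i\end{bmatrix}\right)_{i=1}^5,\qquad \xi=(x_1,x_2,w_1,\dots,w_5).$$

The five blocks $-K_i$ occupy disjoint rows and columns. Let $\Gamma_i$ be the $d$-dimensional space $\{R^{-1}(w,K_iw):w\in\mathbb C^d\}$, and let $\Pi_i$ be its orthogonal projector.

Suppose that $\|F\xi\|\le\gamma\|\xi\|$ on a subspace $\mathcal K$. Below, $\epsilon$ denotes quantities bounded by $N^{O(1)}\gamma$, uniformly in the $K_i$. We take $c_1$ large enough that all of them are below $1/(5N^2)$.

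The first $d$ rows of each block bound $w_i$ in terms of $v_i$. Hence $\|\xi\|\le N^{O(1)}\|(x_1,x_2)\|$ on $\mathcal K$, and

$$\operatorname{dist}(v_i,\Gamma_i)\le\epsilon\|(x_1,x_2)\|,\qquad i=1,\dots,5.\tag{5}$$

By the cases $i=1,2$, the map $\xi\mapsto(\Pi_1x_1,\Pi_2x_2)$ is injective on $\mathcal K$. So $\dim\mathcal K\le2d$.

If equality holds, this map is onto $\Gamma_1\times\Gamma_2$. Then (5) holds, with a new $\epsilon$, for all $(x_1,x_2)\in\Gamma_1\times\Gamma_2$. Taking $x_2=0$ gives $\|(I-\Pi_i)\Pi_1\|\le\epsilon$ for $i=3,4,5$. Taking $x_1=0$ gives

$$\|(I-\Pi_3)\Pi_2\|,\ \|(I-\Pi_4)D\Pi_2\|,\ \|(I-\Pi_5)G\Pi_2\|\le\epsilon.$$

For projectors of equal rank, $\|(I-\Pi_i)\Pi_j\|=\|\Pi_i-\Pi_j\|$. So all five projectors are within $\epsilon$ of one another, and Lemma 3 applied to $\Pi_2$ gives a clique.

We have shown that $\sigma_{r/2}(F)\ge\gamma$ always, and that $\sigma_{r/2+1}(F)\ge\gamma$ when there is no clique.

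If there is a clique, let $\Gamma$ be the coordinate subspace of its closed set. It is invariant under $D$ and $G$. The space $R\Gamma$ is the graph of a zero-one matrix with at most one nonzero entry in each row and column. Taking every $K_i$ to be this matrix makes the null space of $F$ isomorphic to $\Gamma\times\Gamma$. Thus $F$ has rank $r/2$.

Finally, let $F_0$ be $F$ with all $K_i=0$, and put

$$\Phi=\begin{bmatrix}0&F_0^\top\\F_0&0\end{bmatrix}.$$

For $i\le5$, let $I_i$ and $I_{11-i}$ be the column and row indices of the position of $K_i$ in the lower left block. For free $K$, the nonzero singular values of $\Phi+K$ are those of two matrices of the form $F$. All three assertions follow. □

### 4.2 Construction of the pair

Let $S$ be the $k\times k$ shift, with $Se_i=e_{i+1}$ for $i<k$ and $Se_k=0$. Put $T=S\otimes I_\nu$. We index coordinates of $\mathbb R^k\otimes\mathbb R^\nu$ by $(i,a)$ and call $i$ the *level*.

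Set $c_g=1+2L(g-1)$ for $g=1,\dots,10$, so that $c_{11-g}=k+1-c_g$. Define

$$\phi(i,a)=\begin{cases}\max(-L,\ L-|i-c_g|)&\text{if }a\in I_g,\\-L&\text{if $a$ lies in no }I_g.\end{cases}$$

These exponents have two properties:

$$\phi(c_{11-g},a)+\phi(c_g,b)=2L\qquad\text{if }(a,b)\in I_{11-g}\times I_g,\tag{6}$$

$$\phi(k+1-i,a)+\phi(i,b)\le0\qquad\text{for all $i$, if $(a,b)$ is not a free position.}\tag{7}$$

Indeed, (7) is clear if either term equals $-L$. Otherwise the sum is $2L-|i-c_g|-|i-c_{g'}|$ for some $g\ne g'$, and $|c_g-c_{g'}|\ge2L$.

Let $\Delta=\operatorname{diag}(t^{\phi(i,a)})$ and $W=\Delta\oplus\Delta^{-1}$. With $\rho=t^{1-4L}$ and $o=(k+1)/2$, define

$$C=\rho\,e_oe_o^\top\otimes\Phi,\qquad M=\begin{bmatrix}T&0\\C&T^\top\end{bmatrix},\qquad B=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad A=\frac1{2t}BWMW^{-1}.$$

Then $W^\top BW=B$ and

$$2t\,W^\top AW=\begin{bmatrix}C&T^\top\\T&0\end{bmatrix},\tag{8}$$

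so $A$ is symmetric.

Since $\phi$ changes by at most one between adjacent levels, $\|\Delta T\Delta^{-1}\|\le t$. For $t\ge\|\Phi\|$ we also have $\|\Delta^{-1}C\Delta^{-1}\|\le1$. Thus $\|A\|\le1$.

Let $\mathcal C$ have the eigenvalue zero, with $r$ blocks of order $k+1$, $2\nu-2r$ of order $k$, and $r$ of order $k-1$. For each order, half of the signs are positive.

### 4.3 When there is a clique

*Proof (of Theorem 2, part 2)* Take $K$ from Lemma 4(2). For each $g$, add the $I_{11-g}\times I_g$ block of $\rho K$ to $C$ at the levels $(c_{11-g},c_g)$. This gives a symmetric matrix $C_0$, and through (8) a symmetric matrix $A_0$. By (6),

$$\|A_0-A\|\le\frac{\rho\,t^{-2L}}{2t}\le\delta.$$

It remains to identify the canonical form. The matrix $C_0$ is supported on the blocks $(i,j)$ with $i+j=k+1$, and these blocks sum to $\rho(\Phi+K)$. Put $C_1=\rho\,e_oe_o^\top\otimes(\Phi+K)$.

The $(i,j)$ block of $T^\top Z-ZT$ is $Z_{i+1,j}-Z_{i,j+1}$. By telescoping, there is a unique $Z$ supported on $i+j=k+2$ such that

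$$C_1-C_0=T^\top Z-ZT.$$

Transposing and using uniqueness shows that $Z^\top=-Z$. Congruence by $\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right]$ therefore preserves $B$ and replaces $C_0$ by $C_1$ in (8).

Next apply a congruence $(I_k\otimes Q)\oplus(I_k\otimes Q^{-\top})$ that reduces $\rho(\Phi+K)$ to a diagonal matrix with entries $s\in\{0,\pm1\}$. The pair splits into $\nu$ pairs. Up to the factor $2t$, their associated matrices are

$$\begin{bmatrix}S&0\\s\,e_oe_o^\top&S^\top\end{bmatrix}.$$

Each is nilpotent with nullity two, and its $k$th power has rank $|s|$. Its block sizes are thus $(k,k)$ for $s=0$, and $(k+1,k-1)$ otherwise. Exactly $r$ of the values $s$ are nonzero, so the sizes agree with those of $\mathcal C$.

Congruence by $I\oplus(-I)$ takes the pair with parameter $s$ to the negative of the pair with parameter $-s$. The values $1$ and $-1$ occur equally often, so the whole pair is congruent to its negative. The signs for each block size are therefore equally divided. □

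### 4.4 Excluding more degenerate pairs

We now allow arbitrary complex perturbations of both matrices. Constants in $O(\cdot)$ depend only on $L$, and $c_0$ is taken sufficiently large.

Let $(\hat A,\hat B)$ be within $\eta$ of $(A,B)$. Then $\hat B$ is nonsingular, and

$$2t\,\hat B^{-1}\hat A=WMW^{-1}+E,\qquad\|E\|\le8t\eta=8t^{-4L}.$$

This matrix is similar to $\hat M=M+W^{-1}EW$. Write $\hat M=M_0+Y$, where $M_0=T\oplus T^\top$. Since $\|W\|\|W^{-1}\|=t^{2L}$ and $\|C\|\le t^{2-4L}$,

$$\|Y\|\le9t^{-2L}.\tag{9}$$

**Lemma 5** *For every monic complex polynomial $f$ of degree $k$ we have $\operatorname{rank}f(\hat M)\ge r$. If there is no $h$-clique, then $\operatorname{rank}f(\hat M)\ge r+1$.*

*Proof* We may assume that $\operatorname{rank}f(\hat M)<2\nu$. Write $f(z)=z^k+\sum_{j<k}a_jz^j$, and let $\omega=\max_j|a_j|$.

The $a_j$ are entries of $f(S)$, so $f(M_0)$ has $2\nu$ singular values that are at least $\omega$. Hence

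$$\omega\le\|f(\hat M)-f(M_0)\|=O((1+\omega)\|Y\|),$$

and therefore $\omega=O(\|Y\|)$.

For a matrix $X$ of order $n$, let $X_{21}$ be its lower left block of order $k\nu$. Let $\pi(X)$ be the $\nu\times\nu$ block of $X_{21}$ at the levels $(1,1)$. Every power of $M_0$ is block diagonal, so $\pi(M_0^j)=0$.

The lower terms of $f$ thus contribute $O(\omega\|Y\|)$ to $\pi(f(\hat M))$. Expanding the leading term gives

$$\pi(f(\hat M))=\pi\Big(\sum_{j=0}^{k-1}M_0^{k-1-j}YM_0^j\Big)+O(\|Y\|^2)=\sum_{i=1}^k(Y_{21})_{k+1-i,\,i}+O(t^{-4L}).$$

Now $Y_{21}=C+\Delta E_{21}\Delta$. The contribution of $C$ to the sum is $\rho\Phi$. By (7), the contribution of $\Delta E_{21}\Delta$ to each position that is not free has modulus at most $8kt^{-4L}$. Collecting its other entries in a free matrix $\rho K$, we obtain

$$\rho^{-1}\pi(f(\hat M))=\Phi+K+O(\nu/t).$$

For $t\ge N^{c_0}$ the error has norm less than $\gamma$. Lemma 4 gives the asserted rank bounds for this submatrix, and hence for $f(\hat M)$. □

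*Proof (of Theorem 2, parts 1 and 3)* We have $\hat M^k=O(\|Y\|)$, so every eigenvalue $z$ of $\hat M$ satisfies $|z|+\|Y\|<1$. The matrix $M_0$ has $2\nu$ zero singular values, and all the others equal one. Hence $\hat M-zI$ has nullity at most $2\nu$.

It follows that $\hat M$ has at most $2\nu$ nonconstant invariant polynomials $f_i$. Their degrees $\mu_i$ sum to $2\nu k$. Put

$$s_j=\sum_{i\le j}(\mu_i-k),\qquad 0\le j\le2\nu.$$

This is a concave integer sequence with $s_0=s_{2\nu}=0$.

Let $j_0$ be the last index with $\mu_{j_0}\ge k$. Over $\mathbb C$ there is a monic $f$ of degree $k$ with $f_{j_0+1}\mid f\mid f_{j_0}$. For this polynomial,

$$\operatorname{rank}f(\hat M)=\sum_i\big(\mu_i-\deg\gcd(f,f_i)\big)=s_{j_0}.$$

Lemma 5 gives $s_{j_0}\ge r$. By concavity and integrality,

$$s_j\ge\min(j,\ r,\ 2\nu-j)\qquad\text{for all }j.\tag{10}$$

The right-hand side is the corresponding sequence for $\mathcal C$. Summation by parts in (1) gives

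$$\operatorname{cod}(\hat A,\hat B)=4k\nu^2-2\sum_js_j-\#\{\text{distinct eigenvalues}\}.$$

By (10) this is at most $\operatorname{cod}\mathcal C$. Equality forces a single eigenvalue and equality throughout (10), which proves part 1. If there is no clique, then $s_{j_0}\ge r+1$, which proves part 3. □

### 4.5 Consequences for algorithms

**Corollary 2** *Assume P ≠ NP. Each statement below holds for real symmetric pairs under congruence, for real square pencils under strict equivalence, and for real matrices under similarity.*

1. *For $2/3<\alpha\le1$, no polynomial-time algorithm reveals structure with exponent $\alpha$. This is true even if $\delta$ and each input entry have $O(\log n)$ bits.*
2. *For no constant $c$ can the distance to the set of inputs with a prescribed canonical form be approximated in polynomial time within a factor $2^{n^c}$. This is true even for forms with the single eigenvalue zero and blocks of order at most 20.*

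*Proof* For part 1, choose $L$ with $2/3+1/(6L)<\alpha$, and let $c$ be the constant in Definition 1. Taking $t$ to be a sufficiently large fixed power of $N$ ensures that $n^c\delta^\alpha\le\eta$. All numbers in the input then have $O(\log n)$ bits. By Theorem 2, the returned structure has codimension at least $\operatorname{cod}\mathcal C$ exactly when there is a clique.

For part 2, take $L=1$. The distance to the pairs with form $\mathcal C$ is at most $\delta$ if there is a clique, and at least $\eta=t\delta$ otherwise. Since $n$ does not depend on $t$, we may take $t>2^{2n^c}$ in a polynomial-time reduction.

The same instances apply to general pencils, because Theorem 2 allows nonsymmetric perturbations in parts 1 and 3. For matrices use $B^{-1}A$, noting that multiplication by $B^{-1}$ preserves distances. □

The corollary covers floating-point algorithms that perform polynomially many operations on numbers of polynomial length. In particular, extra working precision cannot remove the loss. For randomized algorithms with bounded error, the hypothesis becomes NP ⊄ BPP.

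## 5 Conclusion and discussion

Unless P = NP, the canonical form of a general symmetric pair cannot be recovered both stably and in polynomial time, in the sense of Definition 1. The same is true of the Jordan and Kronecker forms, so staircase failures cannot all be removed by a better polynomial-time algorithm. At a given semidefinite shift, however, the structure used in the analysis of bounded QCQP can be recovered with a loss of only a constant factor.

Theorem 1 does not address multiplicities of the other, semisimple, eigenvalues. Its implementation uses polynomially many bits, and we have not analyzed a version in fixed working precision.

Two questions remain. The first is the best exponent attainable in polynomial time for general pairs. Our value $2/3$ comes from the second-order term in Lemma 5, and we do not claim that it is sharp. The second is the least block size at which hardness begins.

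## References

1. Adachi, S., Nakatsukasa, Y.: Eigenvalue-based algorithm and analysis for nonconvex QCQP with one constraint. Math. Program. **173**, 79–116 (2019)
2. Banks, J., Garza-Vargas, J., Kulkarni, A., Srivastava, N.: Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. Found. Comput. Math. **23**, 1959–2047 (2023)
3. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
4. Demmel, J., Edelman, A.: The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms. Linear Algebra Appl. **230**, 61–87 (1995)
5. Demmel, J., Kågström, B.: The generalized Schur decomposition of an arbitrary pencil $A-\lambda B$, Part I. ACM Trans. Math. Softw. **19**, 160–174 (1993)
6. Edelman, A., Elmroth, E., Kågström, B.: A geometric approach to perturbation theory of matrices and matrix pencils, Part II. SIAM J. Matrix Anal. Appl. **20**, 667–699 (1999)
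7. Edelman, A., Ma, Y.: Staircase failures explained by orthogonal versal forms. SIAM J. Matrix Anal. Appl. **21**, 1004–1025 (2000)
8. Fix, G., Heiberger, R.: An algorithm for the ill-conditioned generalized eigenvalue problem. SIAM J. Numer. Anal. **9**, 78–88 (1972)
9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
10. Gillis, N., Glineur, F.: Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl. **32**, 1149–1165 (2011)
11. Gu, M.: Finding well-conditioned similarities to block-diagonalize nonsymmetric matrices is NP-hard. J. Complexity **11**, 377–391 (1995)
12. Kågström, B., Ruhe, A.: An algorithm for numerical computation of the Jordan normal form of a complex matrix. ACM Trans. Math. Softw. **6**, 398–419 (1980)
13. Kahan, W.: Conserving confluence curbs ill-condition. Technical report, University of California, Berkeley (1972)
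14. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
15. Lancaster, P., Rodman, L.: Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. SIAM Rev. **47**, 407–443 (2005)
16. Li, C.-K., Sze, N.-S.: Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. Proc. Amer. Math. Soc. **136**, 3013–3023 (2008)
17. Malyshev, A.N.: A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues. Numer. Math. **83**, 443–454 (1999)
18. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica **16**, 417–431 (1996)
19. Thompson, R.C.: Pencils of complex and real symmetric and skew matrices. Linear Algebra Appl. **147**, 323–371 (1991)
20. Van Dooren, P.: The computation of Kronecker's canonical form of a singular pencil. Linear Algebra Appl. **27**, 103–140 (1979)
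21. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
22. Zeng, Z., Li, T.-Y.: A numerical method for computing the Jordan canonical form. arXiv:2103.02086 (2021)
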